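\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newcommand{\Int}{\mathrm{int}}
\newcommand{\LE}{\mathrm{LE}}
\newcommand{\Bfun}{\mathrm{B}}

\title{\bfseries Short Proofs of the Flexibility and Inflexibility\\ of Generative Models over Phylogenetic Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A neural network can learn a posterior over phylogenetic trees only if its sampler can represent that posterior.
Baron, Amin and Wilson showed that BayesNJ, the single-pass sampler of Phyloformer 2, cannot represent a simple dependence between two clades.
They also showed that their three iterative samplers can each represent the standard tree priors, from uniform to Yule.
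Their proofs use approximate conditional probabilities, exact normalizing constants, the hook length formula and beta integrals.
Here we give simpler, self-contained proofs.
For BayesNJ, making two of the sampler's random choices in advance bounds it by a product distribution, and the result follows in one line with an explicit constant.
For the iterative samplers, one product formula covers all bottom-up cases, and one Pascal-type recursion gives the top-down rule for every $\beta>-2$.
We also derive the closed-form training targets directly.
\end{abstract}

\section{Introduction}

To judge how strongly a set of sequences supports an evolutionary history, biologists need a distribution over trees.
When the likelihood is out of reach, they can train a generative model on simulations~\citep{Blassel,Baron}.
However, no amount of training helps if the model's family of distributions is too small.

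\citet{Baron} study this question of flexibility in a series of propositions, none of which is labelled a theorem.
We take their main theorem to be their answer to it, which has two halves.
(A) The single-pass sampler BayesNJ cannot make the shapes of two clades depend on each other~\citep[Prop.~A.1]{Baron}.
(B) The bottom-up, middle-out and top-down samplers each have explicit rules that reach both the uniform and the Yule distribution~\citep[Props.~C.1--C.3]{Baron}.

In this paper we prove both halves at full strength.
In Sec.~\ref{sec:single}, we reduce (A) to one exact inequality, $p_{ij}\le x_iy_j$, so there are no error terms to follow through the merge steps.
In Sec.~\ref{sec:iterative}, we prove (B) without evaluating an integral or a binomial sum.
In Sec.~\ref{sec:targets}, we derive the training targets~\citep[Props.~E.1--E.6]{Baron}, which are the remaining propositions of that paper.
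None of our proofs relies on a result from~\citep{Baron}.

\section{Background and motivation}

In this section, we fix notation and recall the one counting fact we need. The proof of (A) uses only the notation.

\subsection{Priors over tree topologies}

Trees are rooted and binary, with unordered children and $N\ge2$ labelled leaves, called taxa.
There are $t_N=(2N-3)!!$ of them, and we set $t_1=1$.
Write $\Int(T)$ for the set of internal nodes of $T$, and $h(v)$ for the number of internal nodes in the subtree rooted at $v$.
That subtree has $h(v)+1$ leaves.
A \emph{cherry} is a node with $h(v)=1$, and a \emph{comb} is a tree with exactly one cherry.
The uniform (PDA) and Yule distributions are (see, e.g.,~\citep{Steel})
\begin{equation}\label{eq:priors}
p_{\mathrm{PDA}}(T)=\frac1{t_N},
\qquad
p_{\mathrm{Yule}}(T)=\frac{2^{N-1}}{N!}\prod_{v\in\Int(T)}\frac1{h(v)}.
\end{equation}

\subsection{Distribution over histories}\label{sec:histories}

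A \emph{history} of $T$, or linear extension, is an ordering of $\Int(T)$ that puts ancestors first.
Call the set of histories $\LE(T)$.

The bottom-up noising process of~\citep{Baron} produces a random history.
It starts from $T$ and repeatedly deletes a root $v$ of the current forest, chosen in proportion to its number of descendants, $2h(v)$.
The values of $h$ at the roots add up to the number of internal nodes that remain.
So every history has probability $\prod_v h(v)/(N-1)!$.
The history is therefore uniform, and
\begin{equation}\label{eq:count}
|\LE(T)|=\frac{(N-1)!}{\prod_{v\in\Int(T)}h(v)}.
\end{equation}

\section{Related works}

\citet{Blassel} introduced BayesNJ and noted informally that its fixed embeddings limit its expressivity.
The six-taxon example and the statements we reprove are due to \citet{Baron}.
We know of no other proof of (A).
The samplers in (B) come from classical models: the affine coalescent~\citep{Hendriks,BP}, Ford's alpha model~\citep{Ford}, and Aldous' beta model~\citep{Aldous}.

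\textbf{What makes the existing proofs harder than necessary?}
There are three sources of extra work.
\begin{itemize}[noitemsep]
\item \textbf{They approximate one step at a time.}
The proof of (A) in~\citep{Baron} estimates the merge probabilities at two random times up to $O(\epsilon)$, and then multiplies the estimates.
The hypothesis says little about a forest that is rarely visited, so these estimates also need an averaging argument.
We make no approximation.
\item \textbf{They compute normalizing constants.}
The bottom-up proof in~\citep{Baron} treats three cases separately. In the PDA case it multiplies out all the normalizers and matches the result against the hook length formula.
\citet[Thm.~2]{BP} prove a broader characterization of affine coalescents, evaluating Bell polynomials along the way.
We need only that the normalizers do not depend on the tree.
\item \textbf{They sum over all completions of a split.}
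The top-down proof in~\citep{Baron} evaluates binomial sums through beta integrals.
One case takes a difference of two integrals that both diverge for $\beta\le-1$, a range containing the PDA value $-3/2$.
We check a two-term recursion instead.
\end{itemize}

Our tools are standard.
Changing the time at which a random choice is made is the principle of deferred decisions~\citep{MR}, and the property of the softmax that we use is Luce's choice axiom~\citep{Luce}.
That the total affine merge rate depends only on the number of components underlies the results of~\citep{Hendriks,BP}.
Eqn.~\ref{eq:count} is the hook length formula for trees~\citep{Knuth}, and the computation before it also appears in~\citep[Prop.~E.1]{Baron}.
For $a,b\ge1$, our recursion (Eqn.~\ref{eq:pascal}) is the consistency relation for splitting rates in~\citep[Sec.~4]{MPW}.
The interleaving in Sec.~\ref{sec:targets} is that of the usual inductive proof of Eqn.~\ref{eq:count}, and is close to the hook walk of \citet{SY}.
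The middle-out arguments, and the identification of the special values of $\beta$, are classical~\citep{Remy,Ford,Aldous}. We include them only to be self-contained.

\section{A single forward pass cannot couple two clades}\label{sec:single}

We use BayesNJ as formalized in~\citep{Baron}.
It starts with each taxon as its own subtree, and each subtree $S$ carries an embedding $v_S$.
At each step it merges a pair $S,S'$ with probability proportional to $\exp\phi(v_S,v_{S'})$ and gives the result the embedding $g(v_S,v_{S'})$.
The other embeddings are unchanged, and the functions $\phi$ and $g$ are arbitrary.
All we use is that a pair of unmerged taxa keeps the same weight from step to step.

Take six taxa $A,\dots,F$, and set
\begin{align*}
T^1&=((A,B),C), & T^2&=((A,C),B), & T^3&=((B,C),A),\\
T^{\prime1}&=((D,E),F), & T^{\prime2}&=((D,F),E), & T^{\prime3}&=((E,F),D).
\end{align*}
Let $T^i*T^{\prime j}$ be the tree whose root has subtrees $T^i$ and $T^{\prime j}$.
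These nine trees are the ones that \emph{separate} $A,B,C$ from $D,E,F$ (see App.~\ref{app:root}).
For a BayesNJ distribution $p$, write $p_{ij}=p(T^i*T^{\prime j})$, and let $\delta=1-\sum_{i,j}p_{ij}$ be the total mass of the other $t_6-9=936$ trees.

\begin{proposition}\label{prop:nj}
Every BayesNJ distribution satisfies
\[
|p_{11}p_{22}-p_{12}p_{21}|\le\delta .
\]
In particular, if each non-separating tree has probability less than $\epsilon$, the left side is less than $936\,\epsilon$.
No sequence of BayesNJ distributions converges to a distribution with support $\{T^1*T^{\prime1},\,T^2*T^{\prime2}\}$.
\end{proposition}

\begin{proof}
Let $x=(x_1,x_2,x_3)$ be the weights of the pairs $AB,AC,BC$, normalized to sum to one.
Define $y$ in the same way from $DE,DF,EF$.
Before running the sampler, draw $I\sim x$ and $J\sim y$ independently.
If the sampler picks two of $A,B,C$ while all three are unmerged, merge pair number $I$ in place of the pair it picked.
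Do the same for $D,E,F$ with $J$.

This does not change the law of the sampler.
Indeed, $I$ is used at most once, it is independent of the run up to that point, and $x$ is exactly the conditional law of the pair it replaces. The same holds for $J$.

If the output is $T^i*T^{\prime j}$, then the first merges to touch the two triples formed the cherries of $T^i$ and $T^{\prime j}$, so $(I,J)=(i,j)$.
Hence
\begin{equation}\label{eq:dom}
p_{ij}\le r_{ij}:=x_iy_j .
\end{equation}
The nine differences $r_{ij}-p_{ij}$ are nonnegative and sum to $\delta$.
Since $r_{11}r_{22}=r_{12}r_{21}$,
\[
p_{11}p_{22}-p_{12}p_{21}
\le r_{12}r_{21}-p_{12}p_{21}
= r_{12}(r_{21}-p_{21})+p_{21}(r_{12}-p_{12})
\le\delta .
\]
Exchanging $T^{\prime1}$ and $T^{\prime2}$ gives the other sign.
Finally, the inequality passes to limits, and a distribution with the stated support violates it, having $\delta=p_{12}=0$ and $p_{11}p_{22}>0$.
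\end{proof}

Eqn.~\ref{eq:dom} also shows that the failure is large.
It gives $p_{11}p_{22}\le(x_1x_2)(y_1y_2)\le1/16$, so BayesNJ cannot give both trees probability above $1/4$.

\section{Expressivity of iterative generative models}\label{sec:iterative}

In this section, we describe each of the three samplers and compute the distribution of its output.

\subsection{Bottom-up}

Fix $\gamma\ge0$ and start from $N$ singletons.
At each step, merge two components with $a$ and $b$ leaves with probability proportional to $\gamma(a+b-2)+1$.
Read backwards, the runs that end in $T$ are the histories of $T$.

\begin{proposition}\label{prop:bu}
For every $\gamma\ge0$, all histories are equally likely given the output, and
\begin{equation}\label{eq:bu}
p(T)\propto\prod_{v\in\Int(T)}\left(\gamma+\frac{1-\gamma}{h(v)}\right).
\end{equation}
This is Yule at $\gamma=0$ and PDA at $\gamma=1$, and it concentrates on combs as $\gamma\to\infty$.
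\end{proposition}

\begin{proof}
When there are $k$ components, each lies in $k-1$ pairs, so the weights sum to $\gamma(k-1)(N-k)+\binom k2$ whatever the forest.
The merge that creates $v$ has weight $\gamma h(v)+1-\gamma$.
So each history of $T$ has probability $c\prod_v(\gamma h(v)+1-\gamma)$, where $c$ depends only on $N$ and $\gamma$.
Multiplying by Eqn.~\ref{eq:count} gives Eqn.~\ref{eq:bu}.

The factor at $v$ equals $1/h(v)$ when $\gamma=0$, and $1$ when $\gamma=1$.
As $\gamma\to\infty$, it equals $1$ at a cherry and has order $\gamma$ elsewhere, so the trees with a single cherry dominate.
\end{proof}

\subsection{Middle-out}

Fix $\alpha\in[0,1)$ and insert the taxa in uniformly random order.
A tree on $k\ge1$ taxa has an edge above each of its $2k-1$ nodes, including the root.
The next taxon is grafted onto a random edge, with weight $1-\alpha$ for each of the $k$ edges above a leaf and weight $\alpha$ for each of the others.

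\begin{proposition}\label{prop:mo}
The output is Yule at $\alpha=0$, is PDA at $\alpha=1/2$ for every fixed insertion order, and concentrates on combs as $\alpha\to1$.
\end{proposition}

\begin{proof}
At $\alpha=0$ there are $N!\,(N-1)!$ equally likely runs.
Each step turns a leaf into an internal node, one of whose children keeps the old taxon.
A run ending in $T$ amounts to a history of $T$ and a choice of that child at every internal node, because following the chosen children down from a node identifies the taxon it held.
So $2^{N-1}|\LE(T)|$ runs end in $T$, and Eqn.~\ref{eq:count} gives $p_{\mathrm{Yule}}(T)$.

At $\alpha=1/2$ the edge is uniform.
For a fixed order, exactly one sequence of grafts builds $T$, and its probability is $\prod_{k=1}^{N-1}(2k-1)^{-1}=1/t_N$.

For $k\ge2$, an edge above a leaf is chosen with probability $k(1-\alpha)/(k-\alpha)$, which vanishes as $\alpha\to1$. Grafting on any other edge creates no cherry.
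\end{proof}

\subsection{Top-down}

Fix $\beta>-2$ and write $\Bfun(s,t)=\Gamma(s)\Gamma(t)/\Gamma(s+t)$, with $1/\Gamma(0)=0$.
Aldous' model splits a set of $n\ge2$ taxa into two unordered nonempty parts and recurses on each.
A split with parts of sizes $a$ and $b$ has probability proportional to
\[
w(a,b)=\Bfun(a+\beta+1,\,b+\beta+1),\qquad a,b\ge1 .
\]

The top-down sampler carries out these splits one taxon at a time.
In round $d$, the taxa in the non-singleton nodes at depth $d$ move down one level, in uniformly random order.
The first taxon to leave a node goes to either of its two interchangeable children.
Later, suppose the children hold $a$ and $b$ of the node's $n$ taxa, with $M=n-a-b\ge1$ still waiting.
The next taxon joins the group of size $a$ with probability $f(a,b\mid M)$, defined as the conditional probability of this event under Aldous' split, given the placements so far.
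Since $f(a,b\mid M)=1-f(b,a\mid M)$, we may take $a\ge1$.

For this fixed $n$, extend $w$ to the boundary by
\begin{equation}\label{eq:boundary}
w(a,0)=\sum_{k=a}^{n-1}w(k,1),\qquad 1\le a\le n,
\end{equation}
so that $w(n,0)=0$.

\begin{proposition}\label{prop:td}
For every $\beta>-2$ we have $f(a,b\mid M)=w(a+1,b)/w(a,b)$. Explicitly,
\[
f(a,b\mid M)=
\begin{cases}
\dfrac{a+\beta+1}{a+b+2\beta+2}, & b\ge1,\\[12pt]
\dfrac{\Bfun(a+\beta+2,\beta+1)-\Bfun(n+\beta+1,\beta+1)}
      {\Bfun(a+\beta+1,\beta+1)-\Bfun(n+\beta+1,\beta+1)}, & b=0,\ M>1,\ \beta\ne-1,\\[12pt]
0, & b=0,\ M=1 .
\end{cases}
\]
All orders of moves are equally likely given the output.
The output follows Aldous' model, which is Yule at $\beta=0$ and PDA at $\beta=-3/2$.
\end{proposition}

At $\beta=-1$ the middle expression, which is the one given in~\citep{Baron}, is undefined.
The ratio $w(a+1,0)/w(a,0)$ still applies there, with $w(k,1)=1/k$.

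\begin{proof}
From $\Gamma(z+1)=z\Gamma(z)$ we get $\Bfun(s,t)=\Bfun(s+1,t)+\Bfun(s,t+1)$. So for $a,b\ge1$,
\begin{equation}\label{eq:pascal}
w(a,b)=w(a+1,b)+w(a,b+1).
\end{equation}
By Eqn.~\ref{eq:boundary}, this also holds for $b=0$ and $a<n$.
Now consider the total weight of the splits that put $a$ given taxa on one side and $b$ given taxa on the other.
It satisfies the same recursion, as we see by placing one more taxon, and it equals $w(a,b)$ when $a+b=n$.
Hence it always equals $w(a,b)$, and $f(a,b\mid M)=w(a+1,b)/w(a,b)$.

The first case of the formula is $\Bfun(s+1,t)/\Bfun(s,t)=s/(s+t)$, and the third is $w(n,0)=0$.
For the second, the sum in Eqn.~\ref{eq:boundary} telescopes, because for $\beta\neq-1$
\[
w(k,1)=\Bfun(k+\beta+1,\beta+1)-\Bfun(k+\beta+2,\beta+1).
\]

\emph{Order independence.}
At a node whose final split has sizes $a$ and $b$, the probabilities of the moves telescope to $w(a,b)/w(1,0)$, in whatever order they are made.
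This is Aldous' split probability, since $w(1,0)$ is the total weight of all splits.
The choice of order contributes $\prod_d1/M_d!$, where $M_d$ is the number of leaves of the output with depth greater than $d$.
So the $\prod_dM_d!$ orders are equally likely, and summing over them gives Aldous' model.

\emph{Yule and PDA.}
At $\beta=0$ we have $w(1,0)=\frac12-\frac1{n+1}$, so a split has probability $\frac{2}{n-1}\cdot\frac{a!\,b!}{n!}$.
At $\beta=-3/2$, the identity $\Gamma(a-\frac12)=2^{1-a}\sqrt\pi\,t_a$ makes the weight of a split proportional to $t_at_b$.
This is the number of trees with that root split, so the split has probability $t_at_b/t_n$.
In both cases the product over internal nodes telescopes to Eqn.~\ref{eq:priors}.
\end{proof}

\section{Calculating the training targets}\label{sec:targets}

The models in~\citep{Baron} are trained to undo a noising process $T_0,T_1,\dots$, which requires the target $p(T_{m-1}\mid T_m,T_0)$.
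In each paradigm, this asks which of the first $m$ noising moves came last.

For bottom-up, the noising path is a uniform history by Sec.~\ref{sec:histories}.
The $m$ deleted nodes form a subtree $R$ of $T_0$ containing the root, and the last one deleted is a leaf of $R$.
Let $s(u)$ be the number of nodes of $R$ at or below $u$.

\begin{proposition}\label{prop:target}
Given $T_0$ and $T_m$, a leaf $v$ of $R$ was deleted last with probability
\[
\frac1m\prod_{u\text{ strict ancestor of }v}\frac{s(u)}{s(u)-1}.
\]
\end{proposition}

\begin{proof}
A history passing through $T_m$ is any ancestors-first order of $R$ followed by any ancestors-first order of the other internal nodes.
So the order of $R$ is uniform.
It consists of the root followed by an interleaving of orders of the root's subtrees, and the interleaving and those orders are independent and uniform.
Thus the last node lies in the subtree of a child $c$ with probability $s(c)/(m-1)$, and given this, the order of that subtree is still uniform.
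Repeating along the path $u_0,\dots,u_k=v$ from the root gives
\[
\prod_{i=0}^{k-1}\frac{s(u_{i+1})}{s(u_i)-1}.
\]
This is the stated product, since $s(u_0)=m$ and $s(u_k)=1$.
\end{proof}

Middle-out noising prunes the taxa in uniformly random order.
So each path has probability $1/N!$, and each of the $m$ pruned taxa came last with probability $1/m$.
Top-down noising undoes the rounds from deepest to shallowest, each in an independent uniform order.
So each path has probability $\prod_d1/M_d!$, and the taxon moved at step $m$ is uniform among those moved so far in that step's round.

\section{Conclusion}

The flexibility results of \citet{Baron} follow from three exact relations: the product bound in Eqn.~\ref{eq:dom}, the product formula in Eqn.~\ref{eq:bu}, and the recursion in Eqn.~\ref{eq:pascal}.
These also give an explicit constant for BayesNJ, the bottom-up law for every $\gamma$, and the top-down rule at $\beta=-1$.
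We close with two directions that our proofs do not cover.

\paragraph{Unrooted trees}
Prop.~\ref{prop:nj}, like the original statement, concerns rooted topologies.
Forgetting the root gives a merge sampler several ways to produce each tree, so a bound in that setting would need a further argument.

\paragraph{Random embeddings}
Our proof treats the embeddings as fixed given the sequences.
If they also depended on a shared random input, Eqn.~\ref{eq:dom} would hold only conditionally on that input.
It would be useful to know how much dependence between clades such a single-pass model can learn in practice.

\appendix

\section{Separation must be at the root}\label{app:root}

The word ``separated'' is not defined in~\citep[Prop.~A.1]{Baron}.
We read it as separation at the root, which is how the proof there uses it.
One might instead ask only that some edge separate the two triples, but then the statement is false.

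To see this, choose embeddings that distinguish all subtrees, so that $\phi$ can give any weight to any merge.
Give weight $\lambda^4$ to the pairs $AB,AC,DE,DF$, weight $\lambda^3$ to the merges that complete $T^1$ or $T^2$, weight $\lambda^2$ to the merge of $T^1$ with $(D,F)$, weight $\lambda$ to the merges that complete $T^{\prime1}$ or $T^{\prime2}$, and weight $1$ to all others.
As $\lambda\to\infty$, the output becomes uniform on the four trees
\[
T^1*T^{\prime1},\qquad T^2*T^{\prime1},\qquad T^2*T^{\prime2},\qquad ((T^1,(D,F)),E).
\]
Each has an edge separating the triples, yet $p_{11}p_{22}-p_{12}p_{21}\to1/16$.

\end{document}
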